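# Capacities via Shattering: Exact Orders for Convex Classes of Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal inequalities for empirical processes require bounds on packing numbers that hold uniformly over probability measures. This paper derives those bounds from the shattering dimension $v(t)$ of a class at margin $t$. For every class of real functions and each fixed $1\le p<\infty$, the logarithm of the uniform $\mathscr L^p$ packing number at distance $\varepsilon$ is at most a constant multiple of $\int_{c\varepsilon}^\infty v(t)\,dt/t$. Every convex class attains this bound, up to constant factors in size and scale. In the same sense, the logarithm of the local packing number of a convex class has the order of $v$ itself. No envelope and no regularity of $v$ are needed. For convex classes there follow a local maximal inequality without logarithmic losses and, up to universal constants, the minimax risk for Gaussian regression under the least favorable fixed design. The same risk formula holds for random designs when the functions are bounded by the standard deviation of the noise.

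*Key words and phrases:* Empirical process, capacity, shattering dimension, convex class, maximal inequality, minimax risk.

## 1. INTRODUCTION

The symmetrization method asks one thing of a class of functions: a bound on its capacity, the logarithm of a packing number, that holds for all probability measures at once. Pollard (1989) showed how much asymptotic work such a bound can do. He also explained that it must usually be found indirectly, through the combinatorics of Vapnik-Červonenkis classes. This paper asks how much of the capacity the combinatorics determines.

For convex classes it determines the whole order of magnitude, at every scale. Up to constants, a convex class looks at resolution $\varepsilon$ like a Euclidean space whose dimension is the number of points it can shatter at margin $\varepsilon$. Its capacity is the sum of these dimensions over dyadic scales. For an arbitrary class the same sum is an upper bound, and it is the best upper bound that shattering dimensions can supply.

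The closest earlier results are those of Mendelson and Vershynin (2003) and Rudelson and Vershynin (2006). The first needs a bounded class and can lose a logarithmic factor. The second identifies the capacity at individual scales only when the dimension decays polynomially with the margin, a condition that fails even for a line segment. The upper bound proved here contains both.

Section 2 describes two statistical problems and states the main theorem. Section 3 treats arbitrary classes, by working through scales that are squared at each step. Section 4 treats convex classes, by locating a few points that serve as coordinates for the class. Section 5 solves the two problems and shows where the hypotheses are needed. Section 6 discusses earlier work and the sources of the ideas.

Integrals are written as linear functionals, so that $Qf=\int f\,dQ$, and $\mathbb P$ denotes both probability and expectation. The sign $\#$ denotes cardinality. Classes are nonempty and consist of real functions on a set $\mathscr X$. Inequalities may have infinite values on either side.

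## 2. TWO STATISTICAL PROBLEMS

Let $P_n$ be the empirical measure of a sample from $P$, and put $\nu_n=n^{1/2}(P_n-P)$. The first problem is to bound $\nu_n(f-f_0)$ uniformly over those $f$ in a class $\mathscr F$ that lie within $\mathscr L^2(P)$ distance $\delta$ of $f_0$. Theorem 4.2 of Pollard (1989) measures the size of such a neighborhood against an envelope. Even with polynomial packing numbers, the resulting bound carries a logarithm of the ratio between the two. Yet for a vector space of dimension $d$, the Cauchy-Schwarz inequality gives an expected supremum of at most $\delta d^{1/2}$, with no envelope at all. What should replace $d$ for an infinite dimensional class?

The second problem is to estimate a member of $\mathscr F$ from its values at $n$ points, observed with independent $N(0,\sigma^2)$ errors. For a vector space of dimension $d\le n$, the minimax mean squared error under the worst design is $\sigma^2d/n$. Again one wants the right substitute for $d$.

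Both problems lead to packing numbers. Write $\|f\|_{Q,p}=(Q|f|^p)^{1/p}$. Let $D_p(\varepsilon,\mathscr F)$ be the supremum of those $N$ for which there exist a probability measure $Q$ with finite support and functions $f_1,\dots,f_N$ in $\mathscr F$ such that

$$\|f_i-f_j\|_{Q,p}>\varepsilon\quad\text{for } i\ne j.$$

Such functions will be called *$\varepsilon$-separated*. Define the local packing number $D_p(\varepsilon,\Delta,\mathscr F)$ in the same way, with the added requirement that all the distances be at most $\Delta$.

Nothing is lost by leaving envelopes out of the definition. If $F$ is a strictly positive envelope, a change of density shows that Pollard's normalized uniform packing number equals $D_2(\varepsilon,\mathscr F/F)$. Division by $F$ preserves convexity.

### 2.1 Definition

For $t>0$, say that $\mathscr F$ *$t$-shatters* a finite set $T$ at levels $r:T\to\mathbb R$ if, for every subset $U$ of $T$, some $f$ in $\mathscr F$ satisfies

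$$f\ge r+t\ \text{ on } U,\qquad f\le r-t\ \text{ on } T\setminus U.$$

The *shattering dimension* $v(t)=v(t,\mathscr F)$ is the supremum of the sizes of such sets. It is a nonincreasing function of $t$. Define

$$I(\varepsilon)=I(\varepsilon,\mathscr F)=\int_\varepsilon^\infty v(t)\,\frac{dt}{t}.\qquad\square$$

### 2.2 Theorem

For each $p$ in $[1,\infty)$ there is a constant $C\ge2$, depending only on $p$, such that the following assertions hold for all $\varepsilon>0$.

(i) For every class $\mathscr F$,
$$\log D_p(\varepsilon,\mathscr F)\le C\,I(\varepsilon/C).$$

(ii) For every convex class $\mathscr F$,
$$\log D_p(\varepsilon,\mathscr F)\ge C^{-1}I(C\varepsilon).$$

(iii) For every convex class $\mathscr F$ and every $\Delta>6\varepsilon$,
$$\left(\frac{\Delta}{6\varepsilon}\right)^{v(\Delta/2)}\le D_p(\varepsilon,\Delta,\mathscr F)\le\left(\frac{C\Delta}{\varepsilon}\right)^{4v(\varepsilon/C)}.$$
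The upper bound holds for every $\Delta\ge\varepsilon$. □

Assertion (i) cannot be improved for any dimension function. Given $v$, put $b_i=\sup\{t:v(t)\ge i\}$, with $\sup\emptyset=0$. The functions on the positive integers with $|f(i)|\le b_i$ form a convex class whose shattering dimension agrees with $v$ except at countably many margins. Assertion (ii) applies to that class.

## 3. CAPACITIES OF ARBITRARY CLASSES

The bound in (i) is assembled from bounds for functions that take few values. The next two lemmas adapt the argument of Mendelson and Vershynin (2003), with separation measured by the probability of a large difference.

We will use Chernoff's inequality: if $W$ is a sum of independent variables with values in $[0,1]$, and $\mathbb PW=\mu$, then

$$\mathbb P\{W\le\mu/2\}\le e^{-\mu/8}.\tag{1}$$

### 3.1 Lemma

Let $Y$ and $Y'$ be independent, with a common distribution on finitely many integers. Suppose that

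$$\mathbb P\{|Y-Y'|\ge2k\}>4\cdot2^{-k}$$

for a positive integer $k$. Then there is an integer $r$ for which $\alpha=\mathbb P\{Y\le r-1\}$ and $\beta=\mathbb P\{Y\ge r+1\}$ are positive and $\alpha^{1/2}+\beta^{1/2}\ge1$.

**Proof.** Suppose there is no such $r$. Let $m$ be an integer median and put $q_j=\mathbb P\{Y\ge m+j\}$, so that $q_1\le\frac12$. For $j\ge1$, failure of the choice $r=m+j$ implies

$$q_{j+1}^{1/2}\le1-(1-q_j)^{1/2}\le q_j.$$

Thus $q_{j+1}\le q_j/2$, and $q_k\le2^{-k}$. The lower tail has the same bound. If $|Y-Y'|\ge2k$, one of the two variables is at distance at least $k$ from $m$. That event has probability at most $4\cdot2^{-k}$, a contradiction. □

### 3.2 Lemma

Let $g_1,\dots,g_N$ take values in $\{-M,\dots,M\}$, where $M\ge1$. Suppose they do not 1-shatter any set of more than $d$ points at integer levels. Let $0<\delta\le\frac12$, and let $k$ be an integer with $2^k>16/\delta$. If a probability measure $Q$ with finite support satisfies

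$$Q\{|g_i-g_j|\ge2k\}\ge\delta\quad\text{for } i\ne j,$$

then $N\le(136M/\delta)^{4d}$.

**Proof.** Assume $N\ge2$. Take an independent sample from $Q$ of size

$$m=\lceil16\delta^{-1}\log N\rceil\le17\delta^{-1}\log N.$$

By (1), a given pair of functions differs by at least $2k$ on fewer than $m\delta/2$ of the observations with probability at most $N^{-2}$. Fix a sample for which this happens to no pair.

For a nonempty subfamily $\mathscr H$, call $(T,\rho)$ a *witness* if $T$ is a set of sample points that $\mathscr H$ 1-shatters at the integer levels $\rho$. The empty set counts as one witness. We show by induction that $\mathscr H$ has at least $(\#\mathscr H)^{1/2}$ witnesses.

This is clear for a single function. Otherwise draw $g$ and $g'$ independently and uniformly from $\mathscr H$. They are distinct with probability at least $\frac12$. Averaging over the sample, we find a point $x$ at which

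$$\mathbb P\{|g(x)-g'(x)|\ge2k\}\ge\delta/4>4\cdot2^{-k}.$$

Lemma 3.1 gives an integer $r$ for which the subfamilies

$$\mathscr H_-=\{g\in\mathscr H:g(x)\le r-1\},\qquad\mathscr H_+=\{g\in\mathscr H:g(x)\ge r+1\}$$

are nonempty and satisfy $(\#\mathscr H_-)^{1/2}+(\#\mathscr H_+)^{1/2}\ge(\#\mathscr H)^{1/2}$.

A witness for either subfamily is a witness for $\mathscr H$. A witness for both cannot involve $x$, because its level there would have to be both smaller and larger than $r$. Adjoining $x$ with level $r$ turns it into a witness for $\mathscr H$ that belongs to neither subfamily. Different common witnesses give different new ones. Hence $\mathscr H$ has at least as many witnesses as the two subfamilies have in total, which completes the induction.

A witness uses at most $d$ points, each with fewer than $2M$ possible levels. With $\lambda=\delta/68$ it follows that

$$N^{1/2}\le\sum_{i\le d}\binom mi(2M)^i\le(2M/\lambda)^d(1+\lambda)^m\le(136M/\delta)^dN^{1/4}.\qquad\square$$

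One application of this lemma would charge the dimension at the finest scale for the whole range of the functions. Instead we apply it to a succession of ranges, each the square of the preceding one. The logarithm incurred at one scale is then comparable to the $dt/t$ measure of the gap below that scale.

### 3.3 Theorem

For each $p$ in $[1,\infty)$ there is a constant $A=A(p)$ such that, for every class $\mathscr F$ and every $\varepsilon>0$,

$$\log D_p(\varepsilon,\mathscr F)\le72p\,I(\varepsilon/A,\mathscr F).$$

**Proof.** Choose an even integer $a\ge272$ so large that $2^{x/2}>32x^{5p}$ for all $x\ge a$. Put

$$A=3a^2,\qquad a_j=a^{2^j},\qquad\delta_j=a_j^{-5p}\quad\text{for } j\ge0.$$

By rescaling the functions we may assume $\varepsilon=A$. We may also assume $I(1)<\infty$. Fix a measure $Q$ with finite support and an $A$-separated family of $N$ functions.

We construct nested partitions of this family, which become finer as $j$ decreases. Each cell at level $j$ will have a center $c$ such that

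$$Q\{|f-c|>a_j^2\}\le\delta_j\quad\text{for every } f \text{ in the cell}.\tag{2}$$

For all large $j$ a single cell will do, since there are only finitely many functions and support points.

Consider a cell at level $j+1$, with center $c$. For each of its members $f$, truncate $f-c$ to the interval $[-a_j^4,a_j^4]$, divide by $a_j$, and round down to an integer. Call the result $\tilde f$. Its values lie between $-a_j^3$ and $a_j^3$.

Suppose the functions $\tilde f$ 1-shatter a set at integer levels $r$. Then $|r|\le a_j^3-1$. Consequently $\tilde f\ge r+1$ implies $f-c\ge(r+1)a_j$, while $\tilde f\le r-1$ implies $f-c<ra_j$. The set is therefore $(a_j/2)$-shattered by $\mathscr F$.

Select a maximal subset of the cell whose distinct members satisfy

$$Q\{|\tilde f-\tilde g|\ge a_j\}\ge\delta_j/2.$$

Lemma 3.2 applies with $2k=a_j$, $M=a_j^3$ and $\delta=\delta_j/2$. The number of selected functions is at most

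$$\left(272a_j^{3+5p}\right)^{4v(a_j/2)}\le a_j^{36p\,v(a_j/2)}.$$

Assign each $f$ in the cell to a selected $g$ for which $Q\{|\tilde f-\tilde g|\ge a_j\}<\delta_j/2$. At a point where neither function was truncated and $|\tilde f-\tilde g|\le a_j-1$, we have $|f-g|\le a_j^2$. Thus

$$Q\{|f-g|>a_j^2\}\le\tfrac12\delta_j+2\delta_{j+1}\le\delta_j.$$

The assignment defines the cells at level $j$, with the selected functions as centers.

Two functions in the same cell at level 0 share a cell at every level. By (2), they satisfy $Q\{|f-g|>2a_j^2\}\le2\delta_j$ for all $j$. Hence

$$Q|f-g|^p\le(2a^2)^p+\sum_{j\ge0}(2a_j^4)^p\,2a_j^{-5p}\le(2a^2)^p+2^p\le A^p.$$

Each cell at level 0 therefore contains only one function. Counting the cells gives

$$\log N\le36p\sum_{j\ge0}v(a_j/2)\log a_j\le72p\sum_{j\ge0}\int_{a_j^{1/2}/2}^{a_j/2}v(t)\,\frac{dt}t\le72p\,I(1),$$

because the ranges of integration do not overlap. □

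This proves assertion (i) of Theorem 2.2.

## 4. CAPACITIES OF CONVEX CLASSES

Write $\mathscr F|_T$ for the set of restrictions to $T$, regarded as a subset of $\mathbb R^T$. If a convex class $t$-shatters $T$ at levels $r$, then

$$\mathscr F|_T\supseteq r+[-t,t]^T.\tag{3}$$

Indeed, for each vector $u$, the shattering function that matches the signs of $u$ has $u\cdot f\ge u\cdot r+t\sum_x|u(x)|$. No hyperplane can strictly separate a point of the cube from the convex hull of the shattering functions.

Now let $Q$ be uniform on a set $T$ of $k$ points. An $\mathscr L^1(Q)$ ball of radius $\varepsilon$ has volume $(2k\varepsilon)^k/k!\le(6\varepsilon)^k$. The balls around a maximal separated subset form a cover, so every compact $L\subset\mathbb R^T$ contains at least

$$\operatorname{vol}(L)/(6\varepsilon)^k\tag{4}$$

points that are $\varepsilon$-separated in $\mathscr L^1(Q)$, and hence in $\mathscr L^p(Q)$. Applied to the cube (3) with $t=\Delta/2$, this gives the lower bound in Theorem 2.2(iii).

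The upper bound cannot come directly from Theorem 3.3, because $v(t)$ need not decay as $t$ grows. For a vector space it is constant. But in a vector space of dimension $d$, the values at $d$ well chosen points determine the function. A general convex class has an approximate version of that property: once the values at suitable points are fixed, the remaining shattering dimension decays like $1/t$.

Call $\mathscr F$ a *polytope* if $\mathscr X$ is finite and $\mathscr F$ is the convex hull of finitely many functions. For $S\subseteq\mathscr X$, write $V(S)$ for the volume of $\mathscr F|_S$, with $V(\emptyset)=1$.

### 4.1 Lemma

Let $\mathscr F$ be a polytope and let $\tau>0$. Choose $S$ to maximize $V(S)/\tau^{\#S}$, and put $s=s(\tau)=\#S$. Then

(i) $s\le4v(\tau/4,\mathscr F)$;

(ii) every nonempty slice $\mathscr F_w=\{f\in\mathscr F:f|_S=w\}$ satisfies
$$v(t,\mathscr F_w)\le3s\tau/t\quad\text{for } t\ge3\tau.$$

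**Proof.** Comparison with the empty set shows that $V(S)>0$. Write $L=\mathscr F|_S$.

For (i), put $h=\tau/2$ and let $e_x$ be the coordinate vector for a point $x$ of $S$. Maximality gives $V(S\setminus\{x\})\le V(S)/\tau$. Lines parallel to $e_x$ meet $L$ in intervals, so

$$\operatorname{vol}\bigl(L\cap(L-he_x)\bigr)\ge V(S)-hV(S\setminus\{x\})\ge\tfrac12V(S).$$

For $z$ in $\mathbb R^S$ define

$$E_z=\{b\in\{0,1\}^S:z+hb\in L\}.$$

Let $e(z)$ count the unordered pairs in $E_z$ that differ in exactly one coordinate. The full cube has $2^s$ vertices and $s2^{s-1}$ such pairs. Therefore

$$\int\#E_z\,dz=2^sV(S),\qquad\int e(z)\,dz\ge s2^{s-2}V(S).$$

We use a lemma of Haussler, Littlestone and Warmuth (1994), also proved by Haussler (1995). If a set $E$ of binary vectors realizes all patterns on no set of more than $d$ coordinates, then at most $d\cdot\#E$ of its pairs differ in exactly one coordinate.

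Any set on which $E_z$ realizes all patterns is $(h/2)$-shattered by $\mathscr F$. Thus $e(z)\le v(\tau/4)\,\#E_z$. Integration proves (i).

For (ii), suppose $\mathscr F_w$ $t$-shatters a set $T$ of $k\ge1$ points. That set is disjoint from $S$. Put $\eta=k/(s+k)$.

For each $f$ in $\mathscr F$, the functions in $(1-\eta)f+\eta\mathscr F_w$ belong to $\mathscr F$ and share the restriction $(1-\eta)f|_S+\eta w$. By (3), their restrictions to $T$ fill a cube of side $2\eta t$. Fubini's theorem gives

$$V(S\cup T)\ge(1-\eta)^sV(S)(2\eta t)^k\ge V(S)(2\eta t/e)^k,$$

where $(1-\eta)^s$ means 1 if $s=0$. Maximality gives $V(S\cup T)\le V(S)\tau^k$. Hence

$$\frac k{s+k}\le\frac{3\tau}{2t}.$$

For $t\ge3\tau$ this implies first that $k\le s$, and then that $k\le3s\tau/t$. □

Part (ii) gives $I(3\tau,\mathscr F_w)\le s$. By Theorem 3.3, every slice therefore satisfies

$$D_p(3A\tau,\mathscr F_w)\le e^{72ps}.\tag{5}$$

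To exploit this bound, we move a sizable fraction of a separated family into a single slice.

### 4.2 Lemma

Let $\mathscr F$ be a convex subset of a seminormed space, and let $\Lambda$ be a linear map from that space into $\mathbb R^s$. Suppose no set $\{f\in\mathscr F:\Lambda f=w\}$ contains more than $M$ points that are $(\varepsilon/2)$-separated. Then an $\varepsilon$-separated subset of $\mathscr F$ with diameter at most $\Delta$, where $\Delta\ge\varepsilon$, has at most $(4\Delta/\varepsilon)^sM$ points.

**Proof.** Let $f_1,\dots,f_N$ be such a subset. Its convex hull $\mathscr H$ has diameter at most $\Delta$. Put $L=\Lambda\mathscr H$ and $\eta=\varepsilon/(4\Delta)$.

Each set $(1-\eta)\Lambda f_i+\eta L$ lies inside $L$ and occupies a fraction at least $\eta^s$ of its volume, measured in the affine hull of $L$. Some point $w$ therefore belongs to at least $\eta^sN$ of these sets.

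For each corresponding index there is a $g_i$ in $\mathscr H$ such that $f_i'=(1-\eta)f_i+\eta g_i$ satisfies $\Lambda f_i'=w$. The distance from $f_i'$ to $f_i$ is at most $\varepsilon/4$. The $f_i'$ are thus $(\varepsilon/2)$-separated, and $\eta^sN\le M$. □

**Proof of Theorem 2.2(iii).** Only the upper bound remains. For a polytope, take $\tau=\varepsilon/(6A)$ and let $\Lambda$ be restriction to $S$. Lemma 4.2 and (5) give

$$D_p(\varepsilon,\Delta,\mathscr F)\le\left(4e^{72p}\Delta/\varepsilon\right)^{s(\varepsilon/(6A))}.\tag{6}$$

By Lemma 4.1(i), the exponent is at most $4v(\varepsilon/(24A))$.

For a general convex class, apply this result to the convex hull of a finite separated family, restricted to the support of $Q$. That replacement cannot increase the shattering dimension. □

**Proof of Theorem 2.2(ii).** Since $D_p\ge D_1$, we may take $p=1$. Suppose first that $\mathscr F$ is a polytope. Compare (6) with the lower bound in (iii), using $\Delta=12\varepsilon$:

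$$2^{v(6\varepsilon)}\le(48e^{72})^{s(\varepsilon/(6A))}.$$

It follows that $v(36Au)\le110\,s(u)$ for every $u>0$.

The function

$$\Phi(\tau)=\max_S\{\log V(S)-\#S\log\tau\}$$

is continuous and piecewise linear in $\log\tau$, and it vanishes for large $\tau$. Its slope is $-s(\tau)$ except at finitely many points. Apply (4) to the restriction of $\mathscr F$ to a set that attains $\Phi(6\varepsilon)$. This gives

$$\log D_1(\varepsilon,\mathscr F)\ge\Phi(6\varepsilon)=\int_{6\varepsilon}^\infty s(u)\,\frac{du}u\ge\frac{I(216A\varepsilon)}{110}.$$

For a general convex class, choose finitely many margins $t_i$ and integers $k_i\le v(t_i)$. Finitely many points and functions witness all these inequalities. They generate a polytope whose dimension is at least $k_i$ for $t\le t_i$, and whose packing numbers are no larger than those of $\mathscr F$. The integral $I(216A\varepsilon)$ is the supremum of the corresponding integrals of such step functions. The same lower bound therefore holds for $\mathscr F$. □

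The slices also give a stability property. Regard each $f$ as the function $\mu\mapsto\mu f$, defined on the signed measures with finite support and total variation at most 1. Write $v^*$ for the shattering dimension on this larger domain. Clearly $v^*\ge v$.

### 4.3 Corollary

There is a universal constant $K$ such that, for all convex classes $\mathscr F$ and $\mathscr G$ and all $t>0$,

$$v^*(Kt,\mathscr F)\le Kv(t,\mathscr F)$$

and

$$v(Kt,\mathscr F+\mathscr G)\le K\bigl(v(t,\mathscr F)+v(t,\mathscr G)\bigr).$$

**Proof.** Take $A=A(1)$, $\tau=4t$ and $\varepsilon=6A\tau$. Suppose $\mu_1,\dots,\mu_k$ are $(6\varepsilon)$-shattered. As before, we may assume that $\mathscr F$ is a polytope.

By (3) and (4), the class contains at least $2^k$ functions whose mutual distances lie in $(\varepsilon,12\varepsilon]$ for the seminorm $k^{-1}\sum_j|\mu_jf|$. That seminorm is at most $\|f\|_{Q,1}$, where $Q$ is the probability measure proportional to $\sum_j|\mu_j|$. Inequality (5) and Lemma 4.2 give $2^k\le(48e^{72})^s$. Thus $k\le110s\le440v(t)$.

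For sums, regard a pair $(f,g)$ as one function on two disjoint copies of $\mathscr X$. The resulting convex class has dimension at most $v(t,\mathscr F)+v(t,\mathscr G)$. Apply the first assertion to the measures that put mass $\frac12$ on each copy of a point, and double $K$. □

Taking $\mathscr F$ to be the unit ball of a dual space translates the first assertion into geometry. Let $B$ be any subset of a normed space, bounded or not. If its symmetric convex hull contains $k$ vectors such that $\|\sum a_ix_i\|\ge t\sum|a_i|$ for all real $a_i$, then $B$ itself contains at least $k/K$ vectors with the same property for the constant $t/K$.

## 5. SOLUTIONS OF THE TWO PROBLEMS

For the first problem, define the concave nondecreasing function

$$J(\delta)=\int_0^\delta v(t)^{1/2}\,dt.$$

For a vector space of dimension $d$ it equals $\delta d^{1/2}$.

### 5.1 Theorem

Let $\mathscr F$ be a convex class of $P$-integrable functions, and let $\mathscr G$ be a countable subclass containing $f_0$. Put $\Delta_n=\sup_{\mathscr G}\|f-f_0\|_{P_n,2}$. There is a universal constant $K$ such that

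$$\mathbb P\sup_{\mathscr G}|\nu_n(f-f_0)|\le K\,\mathbb PJ(\Delta_n).$$

If $|f-f_0|\le B$ and $P(f-f_0)^2\le\delta^2$ for all $f$ in $\mathscr G$, where $\delta>0$, then

$$\mathbb P\sup_{\mathscr G}|\nu_n(f-f_0)|\le KJ(\delta)\left(1+\frac{BJ(\delta)}{\delta^2n^{1/2}}\right).$$

**Proof.** The constant $K$ may change from line to line. Denote the observations by $\xi_i$, let $\zeta_i$ be independent random signs, and put

$$R=\mathbb P\sup_{\mathscr G}\Bigl|n^{-1/2}\sum_i\zeta_i(f-f_0)(\xi_i)\Bigr|.$$

Let $N(\varepsilon)$ be the packing number of $\mathscr G$ in $\mathscr L^2(P_n)$. Gaussian symmetrization and chaining (Pollard, 1989, Section 4 and Theorem 3.2) give

$$\mathb{}$$
$$\mathbb P\sup_{\mathscr G}|\nu_n(f-f_0)|\le2R\le K\,\mathbb P\int_0^{\Delta_n}(\log N(\varepsilon))^{1/2}\,d\varepsilon.$$

If $\Delta_n=\infty$, then $v\ge1$ everywhere and $J(\Delta_n)=\infty$. We may therefore concentrate on samples with $\Delta_n$ finite.

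The class $\mathscr G$ is covered by $N(2\varepsilon)$ sets of diameter at most $4\varepsilon$. Theorem 2.2(iii) consequently gives

$$\log N(\varepsilon)\le\log N(2\varepsilon)+Kv(\varepsilon/C).$$

Also $N(\varepsilon)=1$ for $\varepsilon\ge2\Delta_n$. Iterate, and use subadditivity of the square root, to bound the chaining integral by

$$K\sum_{j\ge0}\int_0^{2\Delta_n/2^j}v(2^j\varepsilon/C)^{1/2}\,d\varepsilon=2KC\,J(2\Delta_n/C).$$

Since $C\ge2$, we obtain $R\le K\mathbb PJ(\Delta_n)$, and with it the first assertion.

For the second, use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). It says that composition with an $L$-Lipschitz function vanishing at zero increases an expected supremum such as $R$ by a factor of at most $2L$. Applied to the square function, after symmetrization, it gives

$$\mathbb P\Delta_n^2\le\delta^2+8BRn^{-1/2}.$$

Concavity gives $J(z)\le J(\delta)z/\delta$ for $z\ge\delta$. By Jensen's inequality,

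$$R^2\le K^2J(\delta)^2\left(1+\frac{8BR}{\delta^2n^{1/2}}\right).$$

Solving this quadratic inequality completes the proof. □

For the second problem, suppose we observe $x_i$ and $y_i=f(x_i)+\sigma e_i$ for $1\le i\le n$. Here $\sigma>0$, and the $e_i$ are independent standard normal variables, independent of the design. Define

$$r_n^2=\sup_{t>0}\ \min\left\{t^2,\ \frac{\sigma^2v(t)}n,\ \sigma^2\right\}.$$

The sign $\asymp$ will mean equality up to universal positive factors.

### 5.2 Theorem

Let $\mathscr F$ be a convex class.

(i) For fixed designs, with repeated points allowed,

$$\sup_{x_1,\dots,x_n}\ \inf_{\hat f}\ \sup_{f\in\mathscr F}\ \mathbb P\|\hat f-f\|_{P_n,2}^2\asymp r_n^2.$$

(ii) Suppose that the functions are measurable, that $|f|\le\sigma$ for all of them, and that each is a pointwise limit of a sequence from a fixed countable subclass $\mathscr F_0$. For designs sampled independently from an unknown distribution $P$,

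$$\inf_{\hat f}\ \sup_P\ \sup_{f\in\mathscr F}\ \mathbb P\|\hat f-f\|_{P,2}^2\asymp r_n^2.$$

**Proof of the lower bounds.** Fix $t$ with $k=\min\{v(t),n\}\ge1$, and let $T$ be a set of $k$ points that is $t$-shattered at levels $r$. Put $u^2=\min\{t^2,\sigma^2k/n\}$. By (3), the class contains functions equal to $r+u\theta$ on $T$, for every sign vector $\theta$. Give $\theta$ the uniform distribution.

Suppose $x$ occurs $N_x$ times in a design supported by $T$. Conditionally on the design, every guess for $\theta(x)$ is wrong with probability at least $\mathbb P\{e_1>uN_x^{1/2}/\sigma\}$. If $N_x\le2n/k$, this is at least $\kappa=\mathbb P\{e_1>2^{1/2}\}$. Guessing by the sign of $\hat f(x)-r(x)$ shows that the mean squared error at $x$ is then at least $\kappa u^2$.

For (i), spread the design as evenly as possible over $T$, so that every $N_x\le2n/k$. For (ii), take $P$ uniform on $T$. Markov's inequality gives $N_x\le2n/k$ with probability at least $\frac12$. In both cases the risk is at least $\kappa u^2/2$. Take the supremum over $t$.

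**Proof of the upper bounds.** If $r_n=\sigma$, averaging the responses at each design point suffices for (i). Any fixed member of $\mathscr F$ suffices for (ii).

Otherwise put $m=nr_n^2/\sigma^2$. The definition of $r_n$ gives $v(t)\le m$ for all $t>r_n$. If $m<1$, no two functions in the class differ anywhere by more than $2r_n$, and a fixed member again suffices. We may therefore assume $m\ge1$.

Put $\varepsilon=Kr_n$, where $K>C(2)$ is a universal constant chosen below. The following observation will be used twice. Let $\mathscr N\subseteq\mathscr F$ be $\varepsilon$-separated in $\mathscr L^2(Q)$, for a $Q$ with finite support, and fix $f^*$ in $\mathscr N$. Suppose members of $\mathscr N$ are marked at random. Suppose also that each member at distance $\rho\ge4\varepsilon$ from $f^*$ is marked with probability at most $\exp(-n\rho^2/(32\sigma^2))$. Then

$$\mathbb P\sup\{\|g-f^*\|_{Q,2}^2:g\text{ is marked}\}\le17\varepsilon^2,\tag{7}$$

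where an empty supremum counts as zero.

Indeed, for $j\ge2$, Theorem 2.2(iii) allows at most $(C2^{j+2})^{4m}$ members with $2^j\varepsilon\le\rho<2^{j+1}\varepsilon$. Each is marked with probability at most $\exp(-K^2m4^j/32)$. For a large enough $K$, the probability that any of them is marked is at most $\exp(-m4^j)\le\exp(-4^j)$. The left side of (7) is thus at most

$$16\varepsilon^2+\varepsilon^2\sum_{j\ge2}4^{j+1}\exp(-4^j)\le17\varepsilon^2.$$

For (i), take a maximal $\varepsilon$-separated subset $\mathscr N$ of $\mathscr F$ in $\mathscr L^2(P_n)$. Let $\hat f$ minimize the residual sum of squares over $\mathscr N$. A minimizer exists because bounded subsets of $\mathscr N$ are finite.

Choose $f^*$ in $\mathscr N$ within $\varepsilon$ of the true $f$, and mark each $g$ that fits the data at least as well as $f^*$. If a marked $g$ is at distance $\rho\ge4\varepsilon$ from $f^*$, then

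$$\frac{2\sigma}n\sum_ie_i(g-f^*)(x_i)\ge\rho^2-2\rho\varepsilon\ge\tfrac12\rho^2.$$

The left side is centered normal with variance $4\sigma^2\rho^2/n$, so the hypothesis of (7) holds. Since $\hat f$ is marked,

$$\mathbb P\|\hat f-f\|_{P_n,2}^2\le36\varepsilon^2.\tag{8}$$

For (ii), use the same estimator, with $\mathscr N$ selected greedily from an enumeration of $\mathscr F_0$ and with ties broken by that enumeration. The estimator is then measurable. The net is finite and approximates every member of $\mathscr F$ within $\varepsilon$, so (8) still holds. It remains to compare the empirical norm with the $\mathscr L^2(P)$ norm.

Let $P_n'$ come from an independent sample $x_1',\dots,x_n'$, and put $Q=(P_n+P_n')/2$. With suprema taken over $h$ in $\mathscr F_0-f$, Jensen's inequality gives

$$\mathbb P\sup_h(Ph^2-16P_nh^2)\le\mathbb P\sup_h(2Qh^2-16P_nh^2).\tag{9}$$

Interchanging each pair $x_i,x_i'$ independently with probability $\frac12$ changes neither $Q$ nor the expectation. Condition on the original $2n$ points, leaving only the interchanges random.

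Take a maximal $\varepsilon$-separated subset of $\mathscr F$ in $\mathscr L^2(Q)$ that contains $f$. Each $h$ is within $\varepsilon$ of some $h^*=g-f$ with $g$ in this subset. Because $P_n\le2Q$,

$$2Qh^2-16P_nh^2\le4Q(h^*)^2-8P_n(h^*)^2+36\varepsilon^2.$$

Mark $g$ if $P_n(h^*)^2<\frac12Q(h^*)^2$. The variable $nP_n(h^*)^2$ is a sum of independent terms in $[0,4\sigma^2]$, with mean $nQ(h^*)^2$. Inequality (1) verifies the hypothesis of (7), now with $f^*=f$.

The right side of (9) is therefore at most $4\cdot17\varepsilon^2+36\varepsilon^2=104\varepsilon^2$. Together with (8), this gives

$$\mathbb P\|\hat f-f\|_{P,2}^2\le680\varepsilon^2.\qquad\square$$

In both settings, a single hypercube of functions is within a universal factor of being as hard to estimate as the whole convex class.

### 5.3 Example

Example 5.2 of Pollard (1989) shows that the class of all subsets of the nonnegative integers has polynomial packing numbers for the envelope $F(i)=2^i$. After division by the envelope, the class and its convex hull have the same shattering dimension,

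$$v(t)=\#\{i\ge0:2^{-i}\ge2t\}.$$

This has order $\log(1/t)$ for small $t$. The hull therefore has capacity of order $\log^2(1/\varepsilon)$, but local capacity of order only $\log(1/\varepsilon)$. The function $J(\delta)$ has order $\delta\log^{1/2}(1/\delta)$, and for $\sigma=1$ the regression risk has order $(\log n)/n$. Direct use of the global capacity would lose a logarithmic factor in both problems.

The class of sets itself has capacity $O(\log(1/\varepsilon))$. Convexity is therefore needed in Theorem 2.2(ii). It is also needed in (iii). Indicators of singletons in an infinite set have $v\le1$, but $m$ of them lie at mutual $\mathscr L^2$ distance $(2/m)^{1/2}$ under the uniform distribution on $m$ points. □

### 5.4 Example

Some quantities are not determined by $v$, even for convex classes. On the positive integers, consider the ball and the box

$$\Bigl\{f:\sum_if(i)^2\le1\Bigr\},\qquad\{f:|f(i)|\le i^{-1/2}\text{ for all }i\}.$$

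Both have $v(t)=\lfloor t^{-2}\rfloor$.

For the ball, $\mathbb P\sup|\nu_nf|^2\le1$ under every $P$. For the box, take $P\{i\}$ proportional to $1/i$ on $\{1,\dots,k\}$, with $k\ge2$. As $n\to\infty$, the expected supremum converges to a quantity of order $(\log k)^{1/2}$. No condition on $v$ alone can therefore be necessary and sufficient for a maximal inequality that is uniform in $P$.

Some restriction on the noise is likewise needed in Theorem 5.2(ii). Without noise, predicting zero at unobserved points gives risk at most $1/n$ over the ball. For the box, take $P$ uniform on $\{1,\dots,2n\}$ and give the extreme values independent random signs. Each point is unobserved with probability at least $\frac12$, so every estimator has risk at least $(4n)^{-1}\sum_{i\le2n}i^{-1}$. □

## 6. REMARKS AND HISTORY

Dudley (1978) obtained polynomial packing bounds for VC classes of sets, and Haussler (1995) sharpened them. The dimension in Definition 2.1 is often called the fat-shattering dimension. It entered learning theory through Kearns and Schapire (1994). Its connection with packing numbers was developed by Alon, Ben-David, Cesa-Bianchi and Haussler (1997) and by Talagrand (2003).

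For functions bounded by 1, Mendelson and Vershynin (2003) proved

$$\log D_2(\varepsilon,\mathscr F)\le Kv(c\varepsilon)\log(2/\varepsilon)\quad\text{for }0<\varepsilon<1.$$

Rudelson and Vershynin (2006) removed the logarithm and the boundedness assumption when $v$ is at least halved each time $t$ is multiplied by a fixed constant. Without that condition, they proved that the square roots of the capacity and of $v$ have comparable integrals over the whole half line.

The upper bounds in these three results follow from Theorem 2.2(i). For bounded classes $I(\varepsilon)\le v(\varepsilon)\log(1/\varepsilon)$. In general $I(\varepsilon)\le\sum_{j\ge0}v(2^j\varepsilon)$, which gives the other two. Rudelson and Vershynin discussed whether capacity and dimension are equivalent at each scale. For convex classes, Theorem 2.2 gives an unconditional answer: the dimension is equivalent to the local capacity, and its logarithmic integral is equivalent to the global one.

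Several ingredients are borrowed. The splitting and counting in Lemmas 3.1 and 3.2 follow Mendelson and Vershynin, and the induction goes back to Pajor (1985). Rudelson and Vershynin related covering numbers to the content of coordinate projections. Selection by maximal volume is an old device, which Naor and Youssef (2017) used for restricted invertibility of matrices. The Fubini calculation in Lemma 4.1 is a form of the section and projection inequality of Rogers and Shephard (1958). The principal new steps are the passage through squared scales in Theorem 3.3 and the use of a maximal volume to force polynomial decay of the dimension in every slice.

The step from a random radius to a fixed radius in Theorem 5.1 follows van der Vaart and Wellner (2011). Estimation by means of local packing numbers is due to Le Cam (1973) and Birgé (1983). For a given bounded convex set of Gaussian means, Neykov (2023) expressed the minimax risk through its local entropy. The hypercube lower bound is that of Assouad (1983). Donoho, Liu and MacGibbon (1990) showed that rectangular subproblems are nearly least favorable for orthosymmetric, quadratically convex parameter sets. Theorem 5.2 needs only convexity, but it concerns the least favorable design. For a particular design the risk can be much smaller.

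No attempt has been made to obtain good constants, and the case $p=\infty$ is not covered. Nor do the results characterize the classes that satisfy a uniform maximal inequality. Example 5.4 shows that such a characterization must use more than the shattering dimension.

## REFERENCES

ALON, N., BEN-DAVID, S., CESA-BIANCHI, N. and HAUSSLER, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* **44** 615–631.

ASSOUAD, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I Math.* **296** 1021–1024.

BIRGÉ, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. verw. Gebiete* **65** 181–237.

DONOHO, D. L., LIU, R. C. and MACGIBBON, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

DUDLEY, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* **6** 899–929.

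HAUSSLER, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory Ser. A* **69** 217–232.

HAUSSLER, D., LITTLESTONE, N. and WARMUTH, M. K. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.* **115** 248–292.

KEARNS, M. J. and SCHAPIRE, R. E. (1994). Efficient distribution-free learning of probabilistic concepts. *J. Comput. System Sci.* **48** 464–497.

LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

MENDELSON, S. and VERSHYNIN, R. (2003). Entropy and the combinatorial dimension. *Invent. Math.* **152** 37–55.

NAOR, A. and YOUSSEF, P. (2017). Restricted invertibility revisited. In *A Journey Through Discrete Mathematics* 657–691. Springer, Cham.

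NEYKOV, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory* **69** 1244–1260.

PAJOR, A. (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach.* Hermann, Paris.

POLLARD, D. (1989). Asymptotics via empirical processes (with discussion). *Statist. Sci.* **4** 341–366.

ROGERS, C. A. and SHEPHARD, G. C. (1958). Convex bodies associated with a given convex body. *J. London Math. Soc.* **33** 270–281.

RUDELSON, M. and VERSHYNIN, R. (2006). Combinatorics of random processes and sections of convex bodies. *Ann. of Math.* **164** 603–648.

TALAGRAND, M. (2003). Vapnik-Chervonenkis type conditions and uniform Donsker classes of functions. *Ann. Probab.* **31** 1565–1582.

VAN DER VAART, A. and WELLNER, J. A. (2011). A local maximal inequality under uniform entropy. *Electron. J. Stat.* **5** 192–203.
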